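# Pool-Size Thresholds for Dimension Selection in Variational Bayes Ensembles of Compressed Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— A variational Bayes ensemble fits one neural network to each of many random projections of the features and weights the fits by their evidence lower bounds. The projected dimension with the largest weight has been proposed as an estimate of the intrinsic dimension $r$, the number of linear features on which the label depends. We determine what it estimates for one-hidden-layer logistic networks with a fixed Gaussian prior, $n$ observations and $N$ Gaussian projections per dimension.

First, let the features have a compactly supported density on a subspace of fixed dimension $D$, and standardize their projections. Let the true logit be a generic network with more than $r$ units, no wider than the fitted one. If $N=n^\kappa$, the weights concentrate on $\max\{r,D-\lfloor 2\kappa/r\rfloor\}$, except at finitely many values of $\kappa$. A fixed pool therefore returns $D$, whatever $r$ is. It does so because of the mean-field approximation: for nested projections, the exact posterior does not concentrate on $D$.

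Second, let the features be standard Gaussian in dimension $p\to\infty$. For any $r$-index label law that the uncompressed network learns consistently, a pool of size $e^{O(p)}$ selects dimension $(1-o(1))p$. For a generic true network of the fitted width $k>r$, with $n\ge p^{1+\epsilon}$ and $N=(n/p)^{\kappa rp/2}$, the selected dimension is $(1-\kappa)_+p+o(p)$. It equals $r$ when $\kappa>1$ and the truth is drawn from the prior.

*Index Terms*— Intrinsic dimensionality, model averaging, random projection, singular models, variational inference.

## I. Introduction

Random projection (RP) makes a high-dimensional learning problem small, and averaging over a pool of projections protects against an unlucky draw. Guhaniyogi and Dunson [2], [3] weighted the projections by their marginal likelihoods. Liu, Bhattacharya and Maiti [1] extended this idea to Bayesian neural networks (BNNs). They replaced each marginal likelihood by a mean-field evidence lower bound (ELBO), so that the networks can be trained in parallel.

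A distinctive proposal in [1] is to read the intrinsic dimension from the resulting variational Bayes (VB) weights. Its support there is numerical. The theorem in [1] concerns one projection whose row space is assumed to nearly contain the weights of an approximating network, and it does not address the model weights.

We show that the selected dimension is governed by the size of the pool. A small pool finds the rank of the features. Larger pools move the selected dimension down at an explicit rate, until it reaches the dimension that matters for prediction.

### A. Related Work

Compressed Bayesian models are studied in [1]–[3], and risk bounds for frequentist RP ensembles appear in [4], [5]. A continuous prior on subspaces, which corresponds to an infinite pool, is used in [6]. To our knowledge, none of these works identifies the dimension selected from a finite pool.

Model selection by the mean-field ELBO is analyzed for regular models in [7]. Networks with spare units are singular [8], and their maximized log-likelihood ratio can itself be of order $\log n$ [9]. Variational free energies of singular models have been studied for linear networks [10], layered networks [11] and models in normal-crossing coordinates [12]. The tendency of mean-field networks to return unused units to the prior is described in [13], and the effect of the variational family on model selection is examined in [14]. Our problem needs a two-sided ELBO expansion with bounded remainder that is uniform over projections.

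We also borrow several tools. These are small-ball exponents on Grassmannians [15], the truncation argument for importance sampling [16], the use of complex poles to prove independence of hidden units [17], compactness of exponential sums [18], and the usual near/far splitting of a marginal likelihood [19].

### B. Our Contributions

First, we expand the optimal ELBO of a logistic network up to $O_P(1)$, allowing spare units and unbounded parameters (Proposition 1). For features of fixed rank and a network truth, this yields the order of the model weights and the selected dimension (Theorem 1). Second, we show that the peak obtained from a fixed nested pool is created by the variational approximation (Theorem 2). Third, for Gaussian features of growing dimension, we bound the selected dimension from below for arbitrary link functions (Theorem 3). The bound is attained when the truth is a network of the fitted width $k>r$ (Theorem 4).

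## II. BNN on a Compressed Feature Space

### A. Network Model

We observe independent copies $(x_i,y_i)_{i\le n}$ of $(X,Y)\in\mathbb R^p\times\{0,1\}$. Let $\psi(u)=e^u/(1+e^u)$. A $d\times p$ matrix $A$ defines the model
$$P(Y=1\mid X=x)=\psi(\eta_\theta(Ax)),\qquad \eta_\theta(z)=\beta_0+\sum_{j=1}^k\beta_j\psi(\gamma_{j0}+\gamma_j^\top z).$$
It has $K_d=k(d+2)+1$ parameters. Let $\Gamma$ have rows $\gamma_j^\top$. As a function of $x$, the logit is a network with weight matrix $W=\Gamma A$. We write $\vartheta$ for the full parameter vector of that network.

### B. Pool of Projections

As in [3], we orthonormalize independent standard Gaussian vectors by Gram–Schmidt. Doing this $N=N_n$ times gives $N$ independent sequences of rows. The pool $\mathcal A_d$ consists of the $N$ matrices formed from the first $d$ rows, for $1\le d\le M$. Only Theorem 2 uses the nesting across $d$. Note that [1] starts from ternary entries instead.

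Projected features are kept on unit scale. Under (C2) below, each row $a$ is rescaled so that $n^{-1}\sum_i(a^\top x_i)^2=1$. Under (C3), the projected features already have unit variance and we do not rescale.

### C. Prior

The prior $\pi$ makes all network parameters independent $N(0,\sigma^2)$, with $\sigma$ fixed. All $NM$ models have equal prior probability.

## III. VB Model Averaging Over the Pool

Let $\Lambda(\eta)$ be the log-likelihood of a logit $\eta$ minus the true log-likelihood. This centering does not affect the model weights. Define
$$\mathcal L^*(A)=\sup_q\{E_q\Lambda(\eta_\theta\circ A)-\mathrm{KL}(q,\pi)\},\qquad Z(A)=\int e^{\Lambda(\eta_\theta\circ A)}\,\pi(d\theta),$$
where $q$ ranges over Gaussian laws with diagonal covariance. Then $\mathcal L^*(A)\le\log Z(A)$.

By [1, Sec. III], the VB weight of $A$ is proportional to $e^{\mathcal L^*(A)}$. Hence dimension $d$ has weight
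$$q_d^*=\frac{S_d}{S_1+\dots+S_M},\qquad S_d=\frac1N\sum_{A\in\mathcal A_d}e^{\mathcal L^*(A)}.\tag{1}$$
The selected dimension is the maximizer of $q^*_d$.

## IV. Intrinsic Dimensionality and Tilt

Let $D$ be the dimension of the linear span of the features. We identify this span with $\mathbb R^D$, and each $A$ with its restriction to it. Let the $r$ columns of $V$ be an orthonormal basis of the smallest subspace through which $Y$ depends on $X$. The *tilt* of $A$ is
$$\delta(A)=\|P_{\ker A}V\|_F ,$$
where $P_{\ker A}$ is the orthogonal projector onto the kernel. It vanishes when $A$ retains every relevant direction, and it is at least one when $d<r$.

Two effects compete in (1). Each additional row adds parameters, which lowers the ELBO. It also makes a small tilt more likely: for $r\le d\le D$ and fixed $D$, the event $\delta\le n^{-1/2}$ has probability of order $n^{-r(D-d)/2}$. A dimension can win only if the pool is large enough to contain such a matrix.

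## V. Theoretical Results

We use the following conditions. All limits are as $n\to\infty$.

**(C1)** The true logit is $\eta_0(x)=\beta_0^*+\sum_{j=1}^{k_0}\beta_j^*\psi(b_j^*+w_j^{*\top}x)$ with $1\le k_0\le k$. For $j\geq1$, the $\beta_j^*$ and $w_j^*\in\mathbb R^D$ are nonzero, and the hyperplanes $\{b_j^*+w_j^{*\top}x=0\}$ are distinct.

**(C2)** $X$ has a compactly supported Lebesgue density on $\mathbb R^D$. This density, the label law, $k$ and $M\ge D$ are fixed. The ambient dimension $p\ge M$ is arbitrary and may exceed $n$.

**(C3)** $X\sim N(0,I_p)$, $M=D=p\to\infty$, and $P(Y=1\mid X)=f(V^\top X)$. The measurable link $f:\mathbb R^r\to[0,1]$ is fixed, $r\ge1$, and $f$ is not almost everywhere a function of fewer than $r$ linear forms.

Under (C1), $r$ is the rank of the $w_j^*$, so $k_0\ge r$. The range $M=p$ in (C3) is the one searched in [1] when $n\geq p$.

### A. Features of Fixed Rank

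Put
$$\lambda_d=\tfrac12\{1+k+k_0(d+1)\}.$$

*Proposition 1:* Assume (C1) and (C2), and fix $C_0\ge1$, $\varepsilon>0$ and $d\le M$. There are $c,C>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, every $d\times D$ matrix $A$ with row norms in $[1/C_0,C_0]$ satisfies
$$\mathcal L^*(A)\le-\lambda_d\log n+C-c\log^2\{1+n\delta(A)^2\}.\tag{2}$$
On the same event, if also $\delta(A)\le n^{-1/2}$ and the nonzero singular values of $A$ are at least $1/C_0$, then
$$\mathcal L^*(A)\ge-\lambda_d\log n-C.\tag{3}$$

Thus a spare unit costs $\frac12\log n$. An input coordinate costs $\frac{k_0}2\log n$, even when it is a linear combination of the other inputs.

*Theorem 1:* Assume (C1) and (C2). Let $\log N/\log n\to\kappa\in[0,\infty]$ with $2\kappa/r\notin\{1,\dots,D-r\}$, and set
$$d_\kappa=\max\{r,\;D-\lfloor2\kappa/r\rfloor\}.$$
If $d<d_\kappa$, then $n^aS_d\to0$ in probability for every $a$. If $d_\kappa\le d\le M$, then
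$$\log S_d=-\Big\{\lambda_d+\frac r2(D-d)_+\Big\}\log n+O_P(1).\tag{4}$$
Consequently:

1) If $k_0>r$ or $d_\kappa=D$, then $q^*_{d_\kappa}\to1$ in probability.
2) If $k_0=r$, then $1/q_d^*=O_P(1)$ for every $d\in[d_\kappa,D]$.

For $k_0>r$, the threshold for recovering $r$ is therefore $N=n^{r(D-r)/2}$. For $k_0=r<D$, the weights do not concentrate on $r$ even above that threshold.

*Theorem 2:* Assume (C2), with $M>D$, $N$ fixed and any label law. Let $q_d^{\rm ex}$ be the exact posterior probability of dimension $d$, obtained by using $Z(A)$ in place of $e^{\mathcal L^*(A)}$ in (1). Then $q_D^{\rm ex}/q_d^{\rm ex}=O_P(1)$ for every $d>D$. In particular, $q_D^{\rm ex}$ does not tend to one, although $q_D^*$ does under (C1).

The pool-size barrier disappears if the projection is fitted along with the network.

*Corollary 1:* Assume (C1) and (C2). Replace $S_d$ by $\sup_Ae^{\mathcal L^*(A)}$, where $A$ ranges over all standardized matrices with $d$ rows. Then the weight of dimension $r$ tends to one in probability.

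### B. Gaussian Features of Growing Dimension

Let $d_{\rm KL}(\vartheta)$ be the Kullback–Leibler divergence from the true law of $(X,Y)$ to the law given by $\vartheta$. The width $k$ may now depend on $n$. Define
$$\epsilon_n^2=\inf_\vartheta\Big\{d_{\rm KL}(\vartheta)+\frac{|\vartheta|^2}n\Big\}+\frac{kp\log n}n,$$
with the infimum over $k$-unit networks on $\mathbb R^p$. This is the usual rate bound for the uncompressed network. It tends to zero for every link if $k\to\infty$ and $kp\log n=o(n)$. To see this, truncate the true logit and approximate it in $L^1$ by a network [20].

*Theorem 3:* Assume (C3), $\epsilon_n\to0$, and
$$\limsup\frac{\log N}{rp\log(1/\epsilon_n)}\le\kappa<1 .$$
Then $\sum_{d\le(1-\kappa-\zeta)p}q_d^*\to0$ in probability for every $\zeta>0$. In particular, if $\log N=O(p)$, the weights concentrate on $d=(1-o(1))p$.

The link need not be smooth, and the labels may be deterministic.

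*Theorem 4:* Assume (C1) and (C3), with $k=k_0>r$ fixed and $n\ge p^{1+\epsilon}$ for some $\epsilon>0$. Suppose that
$$\frac{\log N}{\frac12rp\log(n/p)}\to\kappa\in[0,\infty].$$

1) For every $\zeta>0$, the total weight of $\{d:|d/p-(1-\kappa)_+|>\zeta\}$ tends to zero in probability.
2) Let $\kappa>1$, and let the truth be $\eta_{\theta_0}\circ A_0$, where $\theta_0\sim\pi$ and $A_0$ is uniform among $r\times p$ matrices with orthonormal rows. Then $q_r^*\to1$ in probability under the joint law of truth, data and pool.

All proofs are in the supplement.

## VI. Numerical Illustration

We evaluate the formulas and report no simulations. Table I applies Theorem 1 with $D=10$, $r=4$ and $k_0>4$.

TABLE I. Limiting Selected Dimension for $N=n^\kappa$

| $\kappa$ | $[0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ | $(10,12)$ | $>12$ |
|---|---|---|---|---|---|---|---|
| $d_\kappa$ | 10 | 9 | 8 | 7 | 6 | 5 | 4 |

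The third simulation in [1] uses a single-index label on features near a 10-dimensional ball, and its weights peak near 10. This agrees qualitatively with selection of the feature rank. At the sizes of the second simulation ($n=3000$, $p=200$, $r=4$), the threshold $(n/p)^{rp/2}$ is about $10^{470}$. Our theorems do not apply directly to those experiments, which use ternary projections and deterministic labels at a fixed width.

## VII. Conclusion

In the settings studied here, the selected dimension is determined by how closely the pool can align with the relevant subspace. Recovering the intrinsic dimension takes a pool comparable to a net of the Grassmannian at the statistical resolution. For features of fixed rank, a fixed pool measures that rank, and optimizing the projection recovers the intrinsic dimension. We have not proved a matching upper bound for general links, and Theorem 4 does not allow spare units.

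## Supplement: Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$, $N$ or $p$. We write $d_H^2$ for one minus the Hellinger affinity with the true law of $(X,Y)$. Under (C2), $\mathcal K$ is a closed ball about the origin, of radius at least one, that contains the support of $X$, and $\|\cdot\|$ is the supremum norm on $\mathcal K$.

### A. Identifiability and Compactness

*Lemma 1:* Let $\eta_0$ satisfy (C1), and put $u_j(x)=b_j^*+w_j^{*\top}x$.

(a) The functions $1$, $\psi(u_j)$, $\psi'(u_j)$ and $x_l\psi'(u_j)$ are linearly independent.

(b) If networks $\eta_\nu$ with $k'\le k_0$ units converge to $\eta_0$ almost everywhere on a ball, then $k'=k_0$ and their parameters are bounded. Every limit point satisfies (C1).

*Proof:* On almost every line $x+tv$, the $u_j$ are nonconstant and have distinct zeros $t_j$. The poles of $\psi(u_j)$ in the complex $t$-plane are simple and nonreal, and they lie on $\operatorname{Re}t=t_j$.

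(a) In a vanishing linear combination, the terms with index $j$ have the form $c_j\psi(u_j)+a_j\psi'(u_j)$ with $a_j$ real and affine. All other terms are holomorphic on $\operatorname{Re}t=t_j$. The double poles force $a_j$ to vanish at a nonreal point, hence on the whole line. Then $c_j=0$. Varying the line proves (a).

(b) Take such a line through the ball, on which convergence holds almost everywhere. Write the units of $\eta_\nu$ as $\psi(a_{\nu j}t+b_{\nu j})$. Along a subsequence, each pair $(a_{\nu j},b_{\nu j})$ either converges or diverges with a convergent direction. On a suitable interval $I$, every divergent argument tends uniformly to $+\infty$ or $-\infty$. Since $\psi(u)=1-\psi(-u)$, we may take it to be $-\infty$. Then
$$Q_\nu=\prod_j(1+e^{a_{\nu j}t+b_{\nu j}})\to Q\quad\text{on }I,$$
where $Q$ is the product of the limiting factors of the convergent units.

The function $P_\nu=\eta_\nu Q_\nu$ is a real exponential sum with at most $2^{k'}$ terms, and $P_\nu\to\eta_0Q$ almost everywhere on $I$. Fix $H>\sup_I|\eta_0Q|$. The set $\{t\in I:|P_\nu|\le H\}$ has measure tending to $|I|$. It has boundedly many components, because a nonzero real exponential sum has fewer zeros than terms. Along a subsequence it therefore contains a fixed interval $J$.

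Now $P_\nu$ is annihilated by $\prod_\lambda(\partial_t-\lambda)/(1+|\lambda|)$, the product running over its exponents. Along a further subsequence, these operators converge to a nonzero operator with constant coefficients. By dominated convergence, the limit annihilates $\eta_0Q$ on $J$ in the sense of distributions. Hence $\eta_0Q$ is entire.

It follows that $Q$ has zeros on all $k_0$ lines $\operatorname{Re}t=t_j$. Each factor of $Q$ has zeros on at most one vertical line. Thus $k'=k_0$, no unit diverges, and the limiting arguments are nonconstant with distinct zeros.

This argument applies to every subsequence. Using $D$ lines with independent directions shows that the inner parameters are bounded and that their limits define distinct hyperplanes. By (a), the output weights are bounded too. None can tend to zero, since $k_0-1$ units cannot represent $\eta_0$. ∎

We record two consequences. Under (C1) and (C2), there is $c_0>0$ with
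$$\|\eta-\eta_0\|\ge c_0\quad\text{for every network }\eta\text{ with fewer than }k_0\text{ units}.\tag{S1}$$

Next, let $\Theta^*$ be the set of $k_0$-unit representations of $\eta_0$. It is compact by (b). At each of its points, the derivative of $\vartheta\mapsto\eta$ is injective by (a), so $\Theta^*$ is finite. Also by (a), $\partial_v\eta_0\equiv0$ exactly when $W^*v=0$. So every weight matrix $W^*$ in $\Theta^*$ has row space $\operatorname{span}V$. For standard Gaussian features and $k=k_0$,
$$d_H(\vartheta)\ge c\min\{1,\operatorname{dist}(\vartheta,\Theta^*)\}.\tag{S2}$$
Indeed, a rotation fixing $V$ reduces the claim to dimension at most $r+k$. There, $d_H\to0$ forces $\vartheta$ to approach $\Theta^*$ by (b). Near $\Theta^*$, the bound follows from the injective derivative.

### B. Likelihood and Tilt Bounds

*Lemma 2:* Let $X$ satisfy (C2) or be standard Gaussian in $\mathbb R^D$, and let $K=K_D\le n$.

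(a) With probability tending to one, every $k$-unit network satisfies $\Lambda\le CK\log(n+|\vartheta|)-2nd_H^2$. Here $C$ does not depend on $k$.

(b) For a law $\mu$ on networks that does not depend on the data, $E_\mu\Lambda\ge-O_P(1+nE_\mu d_{\rm KL})$.

*Proof:* (a) For each network, $E\exp(\Lambda/2+nd_H^2)\le1$. On the event $\max_i|x_i|\le n$, both $\Lambda$ and $nd_H^2$ are $R^C$-Lipschitz on $\{|\vartheta|\le R\}$ for $R\ge n$. Apply Markov's inequality on an $R^{-C}$-net, which has at most $R^{C'K}$ points, and sum over $R=2^jn$.

(b) We have $E\Lambda_+\le Ee^\Lambda\le1$, so $E\Lambda_-\le1+nd_{\rm KL}$. Integrate over $\mu$ and apply Markov's inequality. ∎

For $A$ with orthonormal rows, $|\vartheta|=|\theta|$. So (a) and Gaussian moment bounds give, simultaneously for all such $A$ and all $\rho$,
$$\int_{d_H>\rho}e^\Lambda\,d\pi\le\exp(CK\log n-2n\rho^2).\tag{S3}$$

*Lemma 3:* Let $r\le d\le D$, and let the row space of $A$ be a uniformly random $d$-dimensional subspace of $\mathbb R^D$. For $0<t\le1$ and a constant $C=C(r)$,
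$$e^{-CD}t^{r(D-d)}\le P\{\delta(A)\le t\}\le e^{CD}t^{r(D-d)}.$$

*Proof:* Let $G$ be a $D\times r$ standard Gaussian matrix, with first $d$ rows $G_1$ and remaining rows $G_2$. Then $\delta$ has the law of $\|G_2(G^\top G)^{-1/2}\|_F$. For $t\le1/2$, the event $\delta\le t$ implies $\|G_2\|_F^2\le2t^2\|G_1\|_F^2$. Its probability is at most
$$E\exp\Big(\frac{\|G_1\|_F^2}4-\frac{\|G_2\|_F^2}{8t^2}\Big)\le2^{rd/2}(2t)^{r(D-d)}.$$
This bound is trivial for $t>1/2$.

Conversely, $\delta\le t$ holds if the top $r\times r$ block of $G$ is within operator distance one of $(\sqrt D+1)I$ and all entries of $G_2$ are at most $t/\sqrt r$ in absolute value. These independent events give the lower bound. ∎

*Lemma 4:* (a) Under (C1) and (C2), every function $\eta$ of $Ax$ has $\|\eta-\eta_0\|\ge c\,\delta(A)$.

(b) Under (C3), every model in which the label depends only on $AX$ has $d_H\ge c\,\delta(A)$.

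*Proof:* (a) If $\delta>0$, choose a unit vector $v\in\ker A$ with $|V^\top v|\ge\delta/\sqrt r$. By Lemma 1(a), $|\partial_v\eta_0(x)|\ge c|V^\top v|$ at some $x\in\frac12\mathcal K$. Also $|\partial_v^2\eta_0|\le C|V^\top v|$ everywhere. For a small fixed $\tau$, it follows that $|\eta_0(x+\tau v)-\eta_0(x)|\ge c'\delta$, whereas $\eta(x+\tau v)=\eta(x)$.

(b) Let $T_j$ be the normalized Hermite coefficient tensors of $f$, and let $Q=V^\top A^\top AV$. Conditioning on $AX$ acts on the $j$th Hermite component by $(A^\top A)^{\otimes j}$. Since $Q^{\otimes j}\preceq Q\otimes I$, every function $g$ satisfies
$$E\{f(V^\top X)-g(AX)\}^2\ge\sum_{j\ge1}\langle T_j,(I-Q^{\otimes j})T_j\rangle\ge\operatorname{tr}\{(I-Q)H\},$$
where $v^\top Hv=\sum_j|T_j(v,\cdot)|^2$. A null vector of $H$ would be a direction on which $f$ does not depend, so $H\succ0$. Finally, $\operatorname{tr}(I-Q)=\delta^2$ and $d_H^2\ge E(f-g)^2/8$. ∎

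The error in Lemma 2(a) is as large as the penalty that we want to compute. The next lemma replaces it by a term linear in the parameter norm, which the Gaussian prior absorbs. We use two published facts.

- The Turán–Nazarov inequality [21]: if $P(t)=\sum_{j=1}^Jc_je^{\lambda_jt}$, $I$ is an interval and $E\subset I$ has positive measure, then
$$\sup_I|P|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}(C|I|/|E|)^{J-1}\sup_E|P|.$$
- Logistic networks of a fixed size form a VC-subgraph class [22]. Hence their level sets obey a uniform law of large numbers, and a subclass bounded by $B\geq1$ has $L^2$ covering numbers at most $(CB/u)^C$ at radius $u\le1$, under every probability measure [23].

*Lemma 5:* Assume (C1) and (C2), and fix $\varepsilon>0$. For large $n$, with probability at least $1-\varepsilon$, every $k$-unit network satisfies
$$\Lambda(\eta)\le CR-ne^{-CR}\|\eta-\eta_0\|^2,\qquad R=1+|\vartheta|.$$

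*Proof:* For $R\geq1$, let $\mathcal H_R$ consist of the nonzero networks with $2k$ units, inner parameters at most $CR$, and arbitrary output weights. It contains $h=\eta-\eta_0$ unless $h=0$.

Let $h\in\mathcal H_R$, and suppose that $E=\{x\in\mathcal K:|h(x)|\le t\}$ has probability at least $1/2$. By absolute continuity, its Lebesgue measure is at least $c$. Polar coordinates about a maximizer of $|h|$ give a segment in $\mathcal K$ that starts there and meets $E$ in length at least $c'$. On this segment, multiply $h$ by the product of the denominators of its units, which lies in $[1,e^{CR}]$. The result is an exponential sum with at most $2^{2k}$ terms and exponents $O(R)$. Turán–Nazarov gives $\|h\|\le e^{CR}t$.

Thus $|h(X)|>e^{-CR}\|h\|$ with probability at least $1/2$. By the uniform law of large numbers, with probability tending to one,
$$\|h\|_n\ge e^{-CR}\|h\|\quad\text{for all }R\geq1\text{ and }h\in\mathcal H_R,\tag{S4}$$
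where $\|\cdot\|_n$ is the empirical $L^2$ norm.

Condition on a design satisfying (S4), and put $e_i=y_i-\psi(\eta_0(x_i))$. The networks $h/\|h\|_n$ are bounded by $e^{CR}$, so their entropy at radius $u$ is at most $C\{R+\log(1/u)\}$. Dudley's tail bound and a union bound over integer $R$ give, with probability at least $1-\varepsilon/2$,
$$\sum_ie_ih(x_i)\le C\sqrt{Rn}\,\|h\|_n\quad\text{for all }R\geq1\text{ and }h\in\mathcal H_R .$$

Since $\eta_0$ is bounded,
$$\Lambda=\sum_i\{e_ih(x_i)-b_i(h(x_i))\},\qquad \frac{ch^2}{1+|h|}\le b_i(h)\le\frac{h^2}8,\tag{S5}$$
where $b_i$ is the first-order Taylor remainder of $\log(1+e^u)$ at $\eta_0(x_i)$. Therefore
$$\Lambda\le C\sqrt{Rn}\,\|h\|_n-\frac{cn\|h\|_n^2}{1+\|h\|},\qquad \|h\|\le CR.$$
Fix a small $c_1>0$ and consider three cases.

- If $\|h\|\le1$, complete the square and use (S4).
- If $\|h\|>1$ and $R\le c_1\log n$, then (S4) shows that the first term is at most half the second in size, and the claim follows.
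- If $R>c_1\log n$, then Lemma 2(a) gives $\Lambda\le CR$, and $ne^{-C'R}\|h\|^2\le1$ for large $C'$. ∎

### C. Proof of Proposition 1

*Upper bound.* Fix $q$, with means $m_l$ and standard deviations $s_l$. Put $R=1+(E_q|\theta|^2)^{1/2}$ and $h_\theta=\eta_\theta\circ A-\eta_0$. Since $|\vartheta|\le C|\theta|$, Lemma 5 gives
$$E_q\Lambda\le CR-T,\qquad T=nE_q\big[e^{-C(1+|\theta|)}\|h_\theta\|^2\big].$$
Let $t=e^{C_1R}\sqrt{(1+T)/n}$ with $C_1$ large. By Markov's inequality, the set
$$G=\{\theta:|\theta|\le10R,\ \|h_\theta\|\le t\}$$
has $q(G)\ge0.98$. We claim that
$$s_l\le e^{CR}t\quad\text{for at least }2\lambda_d\text{ coordinates }l.\tag{S6}$$
This is trivial if $t\ge c_0/2$, because $s_l\le R$. So assume $t<c_0/2$.

Call unit $j$ *active* if $E_q\beta_j^2\ge c_2^2$, where $c_2=c_0/(8k)$. With $q$-probability at least $3/4$, the absolute output weights of the inactive units sum to at most $c_0/2$. Deleting those units at such a point of $G$ leaves a network at distance less than $c_0$ from $\eta_0$. By (S1), at least $k_0$ units are active. For an active unit, Gaussianity gives $q(|\beta_j|<c_2/10)\le0.2$.

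Let $l$ be one of the $k+1$ output coordinates, or one of the $d+1$ inner coordinates of an active unit $j$. There are at least $2\lambda_d$ such coordinates. Draw $\theta\sim q$ and resample coordinate $l$ to obtain $\theta'$. The event $|\theta_l-\theta_l'|<s_l/2$ has probability below $0.3$. So with positive probability, $\theta,\theta'\in G$, $|\theta_l-\theta'_l|\ge s_l/2$ and, in the second case, $|\beta_j|\ge c_2/10$.

Evaluate both networks at $x=a_i/|a_i|$ if $l$ is a weight on row $a_i$ of $A$, and at $x=0$ otherwise. All arguments of $\psi$ are $O(R)$, so $\psi$ and $\psi'$ are at least $e^{-CR}$ there. The two values therefore differ by at least $e^{-CR}s_l$. They also differ by at most $2t$, which proves (S6).

Using $s_l\le R$ for the remaining coordinates,
$$\mathrm{KL}(q,\pi)=\sum_l\Big\{\log\frac\sigma{s_l}+\frac{m_l^2+s_l^2}{2\sigma^2}-\frac12\Big\}\ge cR^2-CR+\lambda_d\log\frac n{1+T}.$$
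Hence the ELBO of $q$ is at most $-\lambda_d\log n+C-c(R^2+T)$. Lemma 4(a) gives $t\ge c\delta$, so $\log^2(1+n\delta^2)\le C(R^2+T)$. This proves (2).

*Lower bound.* Center the first $k_0$ units at the true biases and output weights, and center $\beta_0$ at $\beta_0^*$. Choose the mean of $\gamma_j$ to be the shortest vector for which $A^\top\gamma_j$ is the projection of $w_j^*$ onto the row space of $A$. These means are bounded. Center the other output weights at zero. Give all these $2\lambda_d$ coordinates variance $1/n$, and leave the inner parameters of the spare units at the prior. Then
$$\mathrm{KL}(q,\pi)\le\lambda_d\log n+C,\qquad\sup_{\mathcal K}E_qh_\theta^2\le C/n.$$
The spare units have mean zero. Thus $E_qh_\theta=v^\top\dot\eta_0+O(1/n)$ on $\mathcal K$, where $|v|\le Cn^{-1/2}$ and $\dot\eta_0$ is the parameter gradient of the true network. By (S5),
$$E_q\Lambda\ge-C-C\Big|n^{-1/2}\sum_ie_i\dot\eta_0(x_i)\Big| .$$
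The right side is $O_P(1)$ and does not depend on $A$. ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

With probability tending to one, the empirical second-moment matrix is within a factor of two of its nonsingular expectation. All standardized rows then have norms in a fixed interval $[1/C_0,C_0]$. Standardization does not change the kernel. The smallest nonzero singular value after standardization is at least $1/(C_0\chi)$, where $\chi$ is the condition number before standardization.

The variable $\chi$ is tight uniformly in $p$. Indeed, it is at most the product of the condition numbers of a $d\times p$ and a $d\times D$ Gaussian matrix. By rotation invariance, the kernel is uniformly distributed and independent of $\chi$.

*Proof of Theorem 1:* Let $d<d_\kappa$. Either $d<r$, so that $\delta\ge1$, or $\kappa<r(D-d)/2$. In the second case, Lemma 3 and a union bound show that $\min_{\mathcal A_d}n\delta^2\ge n^\zeta$ with probability tending to one, for some $\zeta>0$. In both cases, (2) gives $S_d\le C\exp(-c\log^2n)$ with arbitrarily high probability.

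Let $d\ge d_\kappa$. For $d\geq D$ the tilt is zero. For $d<D$, sum Lemma 3 over the shells $\sqrt n\,\delta\asymp2^j$. In either case,
$$E\exp\{-c\log^2(1+n\delta^2)\}\le Cn^{-r(D-d)_+/2}.$$
Now (2) and Markov's inequality give the upper bound in (4).

Call a matrix good if $\delta\le n^{-1/2}$ and $\chi\le C_2$, with $C_2$ large. For $d_\kappa\le d<D$, a matrix is good with probability at least $cn^{-r(D-d)/2}$, and $N$ times this probability diverges. So the fraction of good matrices is at least half its expectation with probability tending to one. For $d\ge D$, at least half the pool is good with probability arbitrarily close to one. Applying (3) gives the lower bound in (4).

The coefficient in braces in (4) increases by $(k_0-r)/2$ per dimension up to $D$, and by $k_0/2$ thereafter. This gives statements 1) and 2). ∎

*Proof of Theorem 2:* Let $A_D$ and $A_d$ come from the same sequence of rows. The likelihood depends on $\Gamma$ only through $W$. Under model $A_d$, the rows of $W$ are independent $N(0,\sigma^2A_d^\top A_d)$. Since $A_d^\top A_d\succeq A_D^\top A_D\succ0$, a pointwise comparison of Gaussian densities gives
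$$Z(A_d)\ge\Big\{\frac{\det(A_D^\top A_D)}{\det(A_d^\top A_d)}\Big\}^{k/2}Z(A_D).$$
The factor is bounded away from zero in probability. Sum over the $N$ sequences. ∎

*Proof of Corollary 1:* For $d\ge r$, take as rows the standardized columns of $V$, repeated as needed. By Proposition 1, $\sup_A\mathcal L^*(A)=-\lambda_d\log n+O_P(1)$, and $\lambda_d$ is strictly increasing. For $d<r$, use (2) with $\delta\ge1$. ∎

### E. Proof of Theorem 3

Every $A\in\mathcal A_p$ is orthogonal. It therefore represents a near-minimizer in the definition of $\epsilon_n$ with the same parameter norm, which is at most $\sqrt n$. Center $q$ there, with standard deviations $n^{-C}$. The log-loss is 1-Lipschitz in the logit, so
$$\mathrm{KL}(q,\pi)+nE_qd_{\rm KL}\le Cn\epsilon_n^2.$$
Jensen's inequality over the pool and Lemma 2(b) give $\log S_p\ge-O_P(n\epsilon_n^2)$.

Put $\rho=\epsilon_n\log(1/\epsilon_n)$, and take $c$ from Lemma 4(b). By Lemma 3, the probability that some matrix with $d\le(1-\kappa-\zeta)p$ has $\delta\le\rho/c$ is at most
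$$pNe^{Cp}(\rho/c)^{r(\kappa+\zeta)p}\to0 .$$
Outside this event, every network on these matrices has $d_H>\rho$. By (S3), the sum of their $S_d$ is at most $p\exp(Cn\epsilon_n^2-2n\rho^2)$. This is $o_P(S_p)$, because $\rho/\epsilon_n\to\infty$. ∎

### F. Proof of Theorem 4

Put $L=\log(n/p)\asymp\log n$, $\rho^2=p\log^2n/n$, and
$$\Psi(d)=\frac{kd}2\log n+\frac{r(p-d)}2L .$$
Then $\Psi(d+1)-\Psi(d)\ge\frac12\log n$. Split each $Z(A)$ into a *near* part, where $d_H\le\rho$, and a *far* part. By (S3), with probability tending to one, the far parts contribute at most $e^{-p\log^2n}$ to $\sum_dN^{-1}\sum_{A\in\mathcal A_d}Z(A)$.

*Statement 1).* Here $\log(1/\epsilon_n)\sim L/2$, so Theorem 3 excludes the dimensions below $(1-\kappa-\zeta)p$. To exclude the large ones, we may assume $(1-\kappa)_++\zeta<1$. Let $d_1=\lceil\{(1-\kappa)_++\zeta/2\}p\rceil$.

By Lemma 3, a matrix in $\mathcal A_{d_1}$ has $\delta\le\sqrt{p/n}$ with probability at least $\exp\{-r(p-d_1)L/2-Cp\}$. The expected number of such matrices diverges. For each of them, center $q$ at the true biases and output weights and at $\Gamma=W^*A^\top$, with covariance $I/n$. Gaussian isotropy gives $d_{\rm KL}(\vartheta)\le C|\vartheta-\vartheta^*|^2$, so
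$$nE_qd_{\rm KL}=O(p),\qquad\mathrm{KL}(q,\pi)=\tfrac12K_{d_1}\log n+O(p).$$
Jensen's inequality over these matrices and Lemma 2(b) yield
$$\log S_{d_1}\ge-\Psi(d_1)-o_P(p\log n).\tag{S7}$$

Since $Ee^\Lambda\le1$, the expected near part at dimension $d$ is at most the probability of $\{d_H\le\rho\}$ under the joint prior on $(A,\theta)$. By (S2), this event requires $\|\Gamma A-W^*\|_F\le C\rho$ for one of finitely many matrices $W^*$ of rank $r$. Rotate $\mathbb R^k$ so that the last $k-r$ rows of $W^*$ vanish, and split $\Gamma$ accordingly into $\Gamma_1$ and $\Gamma_2$. The event then implies
$$\|\Gamma_1\|_F\le C,\qquad\|\Gamma_2\|_F\le C\rho,\qquad\delta(\Gamma_1A)\le C\rho .$$
Given $\Gamma$, the row space of $\Gamma_1A$ is uniform of dimension $r$. Gaussian small-ball bounds and Lemma 3 bound the probability by
$$\Big(\frac Cd\Big)^{rd/2}\Big(\frac{C\rho^2}d\Big)^{(k-r)d/2}e^{Cp}\rho^{r(p-r)}\le\exp\{-\Psi(d)+o(p\log n)\},$$
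uniformly in $r\le d\le p$. Here we used $d\log(p/d)\le p$.

For $d>\{(1-\kappa)_++\zeta\}p$, we have $\Psi(d)\ge\Psi(d_1)+c\zeta p\log n$. Summing over these $d$, applying Markov's inequality and comparing with (S7) proves statement 1).

*Statement 2).* The truth satisfies (C1) almost surely, with $k_0=k$ and rank $r$. Bounds in probability that hold given $\theta_0$ also hold under the joint law. Let $\bar Z$ be the average of $Z(A)$ over uniformly distributed $r\times p$ matrices with orthonormal rows. Then $Z(A)/\bar Z$ is the posterior density of $A_0$.

By a packing argument, $\{A:\|A-A_0\|_F\le\sqrt{p/n}\}$ has uniform measure at least $e^{-rpL/2-Cp}$. Using $q=N(\theta_0,I/n)$ on this set, Jensen's inequality and Lemma 2(b) give
$$\log\bar Z\ge-\tfrac12rpL-O_P(p+\log n).\tag{S8}$$

We first bound the weight of the wrong dimensions. For $d<r$, the near part is empty by Lemma 4(b). For $d>r$, (S2) shows that it is eventually contained in the set $U_d$ where the $(r+1)$th singular value of $\Gamma$ is at most $u=\rho\log n$.

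On $U_d$, each of $\lfloor d/(r+1)\rfloor$ disjoint square submatrices of order $r+1$ has smallest singular value at most $u$. These events are independent, and each has probability at most $Cu$. Hence $\sum_{d>r}\pi(U_d)\le n^{-a}$ for some $a>0$ and large $n$.

The data are drawn from the marginal law that defines $\bar Z$, so $E[e^{\Lambda}/\bar Z]=1$ for each fixed $(A,\theta)$. Markov's inequality bounds the near parts, and (S8) makes the far parts negligible. Therefore
$$\sum_{d\ne r}S_d=O_P(n^{-a})\,\bar Z.\tag{S9}$$

It remains to bound $S_r$ from below. Apply the near/far split to the $r$-dimensional features $A_0x_i$, with radius $\log n/\sqrt n$. By (S2) and (S3),
$$Z(A_0)=O_P\{(\log^2n/n)^{K_r/2}\}.$$
The choice $q=N(\theta_0,I/n)$ gives $\mathcal L^*(A_0)\ge-\frac12K_r\log n-O_P(1)$. Together with (S8) and $\kappa>1$, these bounds show that $A_0$ lies in
$$\mathcal G=\{A:\ e^{\mathcal L^*(A)}\ge n^{-a/2}Z(A),\ \ Z(A)/\bar Z\le N/n\}$$
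with probability tending to one.

The set $\mathcal G$ is determined by the data, so its posterior probability tends to one. Given the data, the average of $1_{\mathcal G}(A)Z(A)/\bar Z$ over $\mathcal A_r$ has that posterior probability as its mean, and its variance is at most $1/n$. Thus $S_r\ge\frac12n^{-a/2}\bar Z$ with probability tending to one. With (S9), this gives $q_r^*\to1$. ∎

## References

[1] Z. Liu, S. Bhattacharya, and T. Maiti, "Variational Bayes ensemble learning neural networks with compressed feature space," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, doi: 10.1109/TNNLS.2022.3172276.

[2] R. Guhaniyogi and D. B. Dunson, "Bayesian compressed regression," *J. Amer. Stat. Assoc.*, vol. 110, pp. 1500–1514, 2015.

[3] R. Guhaniyogi and D. B. Dunson, "Compressed Gaussian process for manifold regression," *J. Mach. Learn. Res.*, vol. 17, no. 69, pp. 1–26, 2016.

[4] T. I. Cannings and R. J. Samworth, "Random-projection ensemble classification," *J. Roy. Stat. Soc. B*, vol. 79, pp. 959–1035, 2017.

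[5] H. W. J. Reeve and A. Kabán, "Statistical optimality conditions for compressive ensembles," 2021, *arXiv:2106.01092*.

[6] S. T. Tokdar, Y. M. Zhu, and J. K. Ghosh, "Bayesian density regression with logistic Gaussian process and subspace projection," *Bayesian Anal.*, vol. 5, 2010.

[7] Y. Zhang and Y. Yang, "Bayesian model selection via mean-field variational approximation," *J. Roy. Stat. Soc. B*, vol. 86, 2024.

[8] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge Univ. Press, 2009.

[9] K. Fukumizu, "Likelihood ratio of unidentifiable models and multilayer neural networks," *Ann. Statist.*, vol. 31, 2003.

[10] S. Nakajima and S. Watanabe, "Variational Bayes solution of linear neural networks and its generalization performance," *Neural Comput.*, vol. 19, 2007.

[11] N. Nakano and S. Watanabe, "Stochastic complexity of layered neural networks in mean field approximation," in *Proc. ICONIP*, 2005.

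[12] A. Bhattacharya, D. Pati, and S. Plummer, "Evidence bounds in singular models: Probabilistic and variational perspectives," 2020, *arXiv:2008.04537*.

[13] B. Trippe and R. Turner, "Overpruning in variational Bayesian neural networks," 2018, *arXiv:1801.06230*.

[14] E. Harvey, G. Pleiss, and M. C. Hughes, "Occam's razor is only as sharp as your ELBO," 2026, *arXiv:2604.25984*.

[15] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[17] K. Fukumizu, "A regularity condition of the information matrix of a multilayer perceptron network," *Neural Netw.*, vol. 9, 1996.

[18] D. Braess, *Nonlinear Approximation Theory*. Springer, 1986.

[19] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart, "Convergence rates of posterior distributions," *Ann. Statist.*, vol. 28, 2000.

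[20] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Netw.*, vol. 4, 1991.

[21] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[22] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
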